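# THE RECOVERY OF CAUSAL POLY-TREES FROM ARBITRARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-degenerate poly-tree can be recovered from its distribution by a spanning tree algorithm. This paper gives a recovery method that assumes nothing about the distribution or about the number of causes of a variable. For any distribution on $N$ finite-valued variables, it uses polynomially many entropy evaluations to find a poly-tree whose Kullback-Leibler divergence is within a factor $2N^2$ of the optimum. In particular, it finds an exact representation whenever one exists. Exact recovery needs only $O(N^2\log N)$ conditional independence tests, and for strictly positive distributions the optimal number is $\Theta(N\log N)$. The method also determines which branches and arrows are common to all minimal representations.

## 1. INTRODUCTION

Poly-trees allow a variable to have many causes while keeping inference local. Rebane and Pearl [1] proved that the maximum weight spanning tree (*MWST*) algorithm of Chow and Liu [2] recovers the skeleton of a non-degenerate poly-tree, and they identified the arrows that can then be recovered.

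Their theorem requires the distribution to factor exactly along a poly-tree and to have no independencies beyond those the poly-tree displays. A slight error in the model violates the first requirement. Duplicated variables violate the second, and so do causes that act only in combination.

This paper removes both requirements. We prove that a greedy elimination of variables comes within a factor $2N^2$ of the best poly-tree for every distribution (Theorem 1). To our knowledge, no earlier polynomial algorithm achieves any finite factor, or decides whether an arbitrary distribution has a poly-tree representation. We then treat exact recovery from independence tests (Theorems 2 and 4) and characterize the identifiable branches and arrows (Theorem 3). Finally, we show that the problem becomes NP-hard if a limit on the number of parents is supplied with the input (Theorem 5).

## 2. THE REBANE & PEARL ALGORITHM AND ITS SUCCESSORS

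### 2.1 The Problem Statement

Let $P$ be a distribution on a set $V$ of $N\ge2$ finite-valued variables. A *poly-tree* is a directed acyclic graph whose skeleton is a forest. For a poly-tree $F$ on $W\subseteq V$, put

$$D(F)=\sum_{v\in W}H(v\mid \mathrm{pa}(v))-H(W), \tag{1}$$

where $H$ is entropy and $\mathrm{pa}(v)$ is the set of parents of $v$. This is the Kullback-Leibler divergence between the marginal of $P$ on $W$ and $P_F=\prod_v P(v\mid\mathrm{pa}(v))$, the closest distribution that factors along $F$. Conditionals on events of probability zero are chosen arbitrarily.

We say that $F$ *represents* $W$ if $D(F)=0$. The least value of $D$ over all poly-trees on $V$ is denoted by $D^*$.

### 2.2 Summary of the Earlier Algorithms

The algorithm of [1] takes the *MWST* for pairwise mutual information and orients it by testing triplets. Geiger, Paz and Pearl [3] recover poly-trees from independence statements, assuming axioms that not all distributions satisfy. Choo, Yang, Bhattacharyya and Canonne [4] dispense with non-degeneracy and work from samples, given the skeleton and a bound on the in-degree.

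Narasimhan and Bilmes [5] and Chechetka and Guestrin [6] learn junction trees of bounded width under a strong connectivity condition. We borrow from [5] the idea of finding nearly independent groups of variables by repeated minimum cuts.

For arbitrary distributions, Dasgupta [7] showed that the *MWST* approximates the least value of $D(F)+H(V)$ within a factor $1+\frac12\log_2N$. He also proved a constant-factor hardness result for in-degree two. Harviainen, Sommer and Sorge [8] give exponential-time exact algorithms, and a $(d+1)$-approximation of the greatest score at in-degree $d$. The score corresponding to (1) is $\sum_v I(v;\mathrm{pa}(v))$.

### 2.3 The Limits of the Earlier Algorithms

Place independent fair bits at the leaves of a binary tree directed toward its root, and let every other node be the sum modulo 2 of its parents. Then $D^*=0$, yet all pairs are independent, so all $N^{N-2}$ skeletons have maximum weight. It was observed in [1] that some maximum weight skeleton is correct, but that observation does not say which.

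The approximation guarantees of [7] and [8] permit $D(F)>0$ when $D^*=0$. The running times in [4], [5] and [6] are exponential in the number of parents.

## 3. THE RECOVERY OF ARBITRARY POLY-TREES

### 3.1 The Problem Statement

Assume that $H(X)$ can be evaluated for any $X\subseteq V$. We seek a poly-tree $F$ on $V$ with $D(F)$ bounded by a multiple of $D^*$.

Write $I(X;Y\mid Z)=H(X\mid Z)-H(X\mid Y,Z)$, allowing the sets to overlap. The chain rule gives

$$I(X';Y'\mid Z,X'',Y'')\le I(X;Y\mid Z)\qquad(X',X''\subseteq X;\ \ Y',Y''\subseteq Y), \tag{2}$$

$$I(X;Y\mid Z)\le I(u;Y\mid Z)+I(X;Y\mid Z,u). \tag{3}$$

For disjoint sets, put $J(W_1,\dots,W_k)=\sum_iH(W_i)-H(\bigcup_i W_i)$. This vanishes exactly when the sets are mutually independent.

A *cut* of $U$ is a partition into two nonempty sets $X$ and $U-X$, and its *value* is $I(X;U-X)$. The value is a symmetric submodular function of $X$. Queyranne's algorithm [9] therefore finds a cut of minimum value with $O(|U|^3)$ evaluations.

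Our algorithm works on *states* $(W,m)$. Here $W\subseteq V$, and $m$ assigns positive integer weights to the members of $W$, with total $m(W)\le N$. Each state has a threshold

$$\theta=2N-m(W),\qquad N\le\theta<2N .$$

A state with $|W|\ge2$ admits two types of move.

**Type 1 (split).** Choose a cut $(X,Y)$ of $W$. The successor states are $X$ and $Y$, with their weights unchanged. No arc is drawn. The *price* is $I(X;Y)/\theta$.

**Type 2 (elimination).** Choose $c\in W$, a partition $W_1,\dots,W_k$ of $W-c$, and a node $p_i\in W_i$ for each $i$. Draw the arcs $p_i\to c$. The successor states are the parts $W_i$, with the weight of $p_i$ increased by $m(W-W_i)$. The *price*, computed with the old weights, is

$$\max\Big\{J(W_1,\dots,W_k),\ \max_i\frac{\delta_i}{m(p_i)}\Big\},\qquad\delta_i=I(W_i;W-W_i\mid p_i). \tag{4}$$

### 3.2 Summary of the Elimination Algorithm

1. Start with the state $V$, all weights being 1.

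2. Take a state $(W,m)$ with $|W|\ge2$. List as a candidate the split along a minimum cut of $W$.

3. For each $c\in W$, form a sequence of partitions of $W-c$. Begin with a single part. Repeatedly apply a cut of least value among all cuts of all current parts, until only singletons remain.

4. For each $c$ and each partition in its sequence, list the elimination in which every $p_i$ minimizes $\delta_i/m(p_i)$.

5. Carry out the cheapest listed move, replacing the state by its successors.

6. Return to step 2 until all states are singletons. Output the arcs drawn.

### 3.3 Theoretical Basis for the Elimination Algorithm

**Theorem 1.** For every distribution $P$, the algorithm uses $O(N^6)$ entropy evaluations and polynomially many other operations, and outputs a poly-tree $F$ with

$$D(F)\le 2N^2D^*.$$

In particular, if any poly-tree represents $V$, then $F$ does.

The difficulty is that the algorithm may eliminate a node lying deep inside the best poly-tree. We show that each discarded node leaves a proxy among the remaining ones, and that the errors of these proxies grow only additively. The first lemma is known (compare Kenig [10]).

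**Lemma 1.** Let $T$ be a poly-tree on $V$. If $Z$ d-separates $X$ from $Y$ in $T$, then $I(X;Y\mid Z)\le D(T)$. If every path between two of the disjoint sets $W_1,\dots,W_k$ contains a collider (a node with converging arrows), then $J(W_1,\dots,W_k)\le D(T)$.

**Proof:** The corresponding independencies hold under $P_T$ [11]. The divergence of the marginal of $P$ on $X\cup Y\cup Z$ from any distribution making $X$ and $Y$ independent given $Z$ is at least $I(X;Y\mid Z)$. Likewise, the divergence from any product over the $W_i$ is at least $J$. Marginalization does not increase divergence. ∎

Fix $\eta\ge0$. A *proxy map* for $(W,m)$ is a map $\rho:V\to W\cup\{*\}$ that is the identity on $W$ and satisfies

$$I(x;W\mid u)\le(m(u)-1)\eta\qquad\text{if }\rho(x)=u\in W, \tag{5}$$

$$I(x;W)\le(\theta-1)\eta\qquad\text{if }\rho(x)=*. \tag{6}$$

Proxy maps are used only in the analysis.

**Lemma 2.** If a state has a proxy map, so does each successor under a move of price at most $\eta$.

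**Proof:** Consider the successor $X$ of a split $(X,Y)$. Its threshold is $\theta+m(Y)$. Whenever $\rho(x)=u\in Y$, reset $\rho(x)$ to $*$. By (2) and (3),

$$I(x;X)\le I(u;X)+I(x;X\mid u)\le(\theta+m(u)-1)\eta,$$

which gives (6).

Consider next the successor $W_i$ of an elimination. Its threshold is still $\theta$. Whenever $\rho(x)=u\in W-W_i$, reset $\rho(x)$ to $p_i$. Then

$$I(x;W_i\mid p_i)\le I(u;W_i\mid p_i)+I(x;W_i\mid p_i,u)\le(m(p_i)+m(u)-1)\eta,$$

which gives (5) for the new weight of $p_i$.

In both cases the conditions for the other nodes persist by (2), since no weight or threshold decreases. ∎

**Lemma 3.** Let $T$ be a poly-tree on $V$ with $D(T)\le\eta$. Suppose that $(W,m)$ has a proxy map, that $|W|\ge2$, and that every cut of $W$ has value greater than $\theta\eta$. Then there is an elimination of price at most $\eta$ such that:

(a) every cut of every part $W_i$ has value greater than $\eta$;

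(b) $c$ has a parent in $T$, and every arc of $T$ with both ends in $W$ either lies inside a part or is one of the arcs $p_i\to c$.

**Proof:** Let $T'$ be the subgraph of $T$ induced by $W$ and its ancestors. Each component of $T'$ meets $W$. A path of $T$ without colliders consists of its ends and their ancestors, so no such path joins different components of $T'$. If $T'$ were disconnected, Lemma 1 would give a cut of $W$ of value at most $\eta$. Hence $T'$ is connected.

*Choice of $c$.* For $w\in W$, let $A_w$ be the set of nodes having a directed path to $w$ all of whose nodes have proxy $w$. The sets $A_w$ are disjoint and connected in $T'$, and $A_w\cap W=\{w\}$.

Contract each $A_w$ to a point. The result is an oriented tree, so it has a sink. A node of $T'$ outside all the $A_w$ is a proper ancestor of a member of $W$ and cannot be that sink. Thus there is $c\in W$ such that no arc of $T'$ leaves $A_c$.

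*Choice of the parts.* Let $S_1,\dots,S_k$ be the components of $T'-A_c$ that meet $W$. The sets $W_i=S_i\cap W$ partition $W-c$. Each $S_i$ is joined to $A_c$ by exactly one arc, which runs from some $x_i\in S_i$ into $A_c$.

A path between different $S_i$ uses two arcs pointing toward each other, and so contains a collider. Moreover, $x_i$ is a non-collider on every path from $W_i-x_i$ to $W-W_i$. Lemma 1 gives

$$J(W_1,\dots,W_k)\le\eta,\qquad I(W_i;W-W_i\mid x_i)\le\eta. \tag{7}$$

*Choice of the parents.* We claim that $\rho(x_i)\in W_i$. First, $\rho(x_i)\ne c$, since otherwise $x_i$ would belong to $A_c$. If $\rho(x_i)=u\in W_j$ with $j\ne i$, then $I(x_i;u)\le\eta$ by Lemma 1. Since $m(u)\le N-1$,

$$I(x_i;W)=I(x_i;u)+I(x_i;W\mid u)\le m(u)\eta\le(\theta-1)\eta .$$

If $\rho(x_i)=*$, the same bound holds by (6). In either case (3) and (7) give

$$I(W_i;W-W_i)\le I(x_i;W)+\eta\le\theta\eta,$$

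contrary to hypothesis. This proves the claim.

Put $p_i=\rho(x_i)$. By (2), (3), (5) and (7),

$$\delta_i\le I(x_i;W-W_i\mid p_i)+I(W_i;W-W_i\mid p_i,x_i)\le(m(p_i)-1)\eta+\eta .$$

The price is therefore at most $\eta$.

*Proof of (a).* Let $X$ be the side of a cut of $W_i$ that omits $p_i$. By the chain rule and (2),

$$N\eta\le\theta\eta<I(X;W-X)\le I(X;W_i-X)+\delta_i .$$

Since $\delta_i\le(N-1)\eta$, we obtain $I(X;W_i-X)>\eta$.

*Proof of (b).* There is a directed path from $x_1$ to $c$, so $c$ has a parent. An arc between two members of $W-c$ avoids $A_c$ and lies in one $S_i$. An arc between $c$ and $W_i$ must be the unique arc joining $S_i$ to $A_c$. It is then $x_i\to c$ with $x_i\in W$, so $p_i=x_i$. ∎

**Proof of Theorem 1:** Take $\eta=D^*$ and let $T$ be optimal. The identity is a proxy map for the initial state. We show that a state with a proxy map has a listed move of price at most $\eta$. By Lemma 2, every move made by the algorithm then has price at most $\eta$.

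If the split in step 2 costs more than $\eta$, Lemma 3 supplies $c$ and $W_1,\dots,W_k$. Follow the sequence formed in step 3 for this $c$. Suppose that every current part is a union of sets $W_i$, and that some part contains at least two of them. By (7), that part has a cut of value at most $\eta$. The cut actually applied thus has value at most $\eta$, and by (2) and (a) it divides no $W_i$. The sequence therefore reaches the partition $W_1,\dots,W_k$, and step 4 lists a move of price at most $\eta$.

It remains to add up the errors. Suppose poly-trees $F_i$ have been built on the successors of $W$. Together with the arcs drawn by the move, they form a poly-tree $F_W$ on $W$. For a split, (1) gives

$$D(F_W)-\sum_iD(F_i)=I(X;Y)\le\theta\eta . \tag{8}$$

For an elimination it gives

$$D(F_W)-\sum_iD(F_i)=J(W_1,\dots,W_k)+I(c;W-c\mid p_1,\dots,p_k)\le\eta+\sum_i\delta_i\le N\eta . \tag{9}$$

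Here we expanded the information by the chain rule, and used (2) to bound each term $I(c;W_i\mid p_1,\dots,p_k,W_1,\dots,W_{i-1})$ by $\delta_i$. The last inequality holds because $\sum_i m(p_i)\le N-1$.

Each move decreases the sum of $|W|-1$ over the current states, so there are at most $N-1$ moves. Hence $D(F)\le2N(N-1)\eta$. Each move requires $O(N^2)$ minimum cuts and $O(N^3)$ further evaluations, for a total of $O(N^6)$. ∎

### 3.4 The Exact Case

For exact recovery, numerical entropies are unnecessary. A *test* asks whether $I(X;Y\mid Z)=0$ for given sets $X,Y,Z$.

For disjoint $U$ and $Z$, the function $X\mapsto I(X;U-X\mid Z)$ is nonnegative, symmetric and submodular. Its zeros are therefore closed under complement, union and intersection. The minimal nonempty zeros partition $U$, and we call them the *blocks of $U$ given $Z$*. When $Z$ is not mentioned, it is empty.

A set is *irreducible* if it has one block. A set $B\subseteq W$ is *gated in $W$ by* $g\in B$ if $I(B;W-B\mid g)=0$.

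**Lemma 4.** (a) The blocks of $U$ given $Z$ can be found with $O(N\log N)$ tests.

(b) Let $B$ be gated in an irreducible set $W$. Then $B$ is irreducible. For $u\in B$, the blocks of $B-u$ given $u$ are the nonempty intersections of $B$ with the blocks of $W-u$ given $u$.

**Proof:** (a) Insert the members of $U$ one at a time. After $v$ is inserted, a block $X$ that omits $v$ is a union of old blocks. Given $Z$, each of these is independent of the rest of $X$, and $X$ is independent of its complement. Hence $X$ is a single old block.

Thus some old blocks merge with $v$ and the others survive. One test decides whether all members of a collection of old blocks survive. Binary search finds each merging block with $O(\log N)$ tests, and there are fewer than $N$ mergers in all.

(b) Let $Z$ be $\emptyset$ or $\{u\}$. Every cut of $B-Z$ has a side $X$ omitting the gate. By (2), $I(X;W-B\mid B-X)=0$, so

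$$I(X;W-X\mid Z)=I(X;B-X\mid Z).$$

Thus zero cuts of $B-Z$ given $Z$ extend to $W-Z$. Conversely, zeros in $W-Z$ restrict to zeros in $B-Z$ by (2). ∎

**Lemma 5.** Let $T$ represent $U$, and let $B$ be irreducible and gated in $U$. Then $B$ has a representation containing all arcs of $T$ within $B$, in which every node without parents in $T$ remains without parents.

**Proof:** Work with $U$ in place of $V$, with $\eta=0$ and unit weights on $B$. Sending $U-B$ to the gate defines a proxy map. Apply the elimination of Lemma 3 repeatedly, as Lemma 2 and property (a) permit. The result represents $B$ by (9), and property (b) gives the other assertions. ∎

A representation is *minimal* if no arc can be deleted from it. Deleting the arcs between different blocks of $V$ changes no term of (1), and $D$ is then additive over the blocks. By Lemma 1, a representation of an irreducible set is connected. The minimal representations of $V$ are therefore exactly the unions of one representation of each block. They also have the fewest arcs possible.

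The next theorem allows a set $R$ of arcs to be prescribed from outside knowledge. The set may be empty.

**Theorem 2.** For every distribution $P$ and set of arcs $R$, one can find a minimal poly-tree representation containing $R$, or determine that none exists, with $O(N^2\log N)$ tests and in polynomial time.

**Proof:** Find the blocks of $V$, and reject if an arc of $R$ joins two of them. Treating the blocks separately, we may assume that $V$ is irreducible.

Call an elimination on $W$ *legal* if its price is zero and every arc of $R$ within $W$ lies inside a part or is drawn by the move. Perform legal eliminations in any order. Their parts are gated, so every state reached is irreducible.

If only singletons remain, the output contains $R$ and represents $V$ by (9). Conversely, suppose some representation $T$ contains $R$. Lemmas 2 and 3, with $\eta=0$, show that every non-singleton state reached has a legal elimination. We may therefore reject if the process gets stuck.

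To find the moves, first compute the blocks of $V-q$ given $q$ for every $q$. This takes $O(N^2\log N)$ tests. Let $K(q,c)$ be the block containing $c$. For a state $W$ and a fixed $c\in W$, put

$$M(q)=W-K(q,c),\qquad q\in W-c .$$

By repeated use of Lemma 4(b), $M(q)$ is the largest subset of $W-c$ gated in $W$ by $q$, and it is irreducible.

In a zero-price elimination of $c$ the parts are independent, so each $M(q)$ lies within one part. Also $W_i\subseteq M(p_i)$. The parts must therefore be the inclusion-maximal sets among the $M(q)$. Conversely, if these maximal sets are disjoint and mutually independent, any choice of nodes $p_i$ with $M(p_i)=W_i$ has price zero.

Disjointness and compatibility with $R$ require no tests. To check that $k$ parts are mutually independent, number them in binary. For each digit, test the union of the parts having a 0 there against the union of those having a 1. These $\lceil\log_2k\rceil$ tests suffice because zeros are closed under complement and intersection. There are fewer than $N$ states to examine and at most $N$ choices of $c$ in each. ∎

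A degenerate distribution may have many minimal representations, with different skeletons. We now determine what they share, working again within one block. Call an arc *possible* if some representation contains it. For distinct $p,c$, let $E(p,c)$ be the set of possible arcs $y\to x$ for which $K(y,x)$ contains exactly one of $p$ and $c$.

**Theorem 3.** Let $V$ be irreducible and have a poly-tree representation.

1. Every representation contains $p\to c$ if and only if $E(p,c)\subseteq\{p\to c\}$.
2. Every representation makes $p$ and $c$ adjacent if and only if $E(p,c)\subseteq\{p\to c,\ c\to p\}$.

**Proof:** Deleting an arc from a connected poly-tree leaves two components, which we call its *tail side* and *head side*.

For sufficiency, we show that every representation $T$ contains an arc of $E(p,c)$. On the path from $p$ to $c$, choose a node $x$ from which no arc of the path departs. Let $y\to x$ be an arc of the path, and put $K=K(y,x)$. For each parent $z$ of $x$, let $L_z$ be the tail side of $z\to x$.

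The set $L_y$ is gated by $y$ and omits $x$, so it is disjoint from $K$. It contains one end of the path. The other end lies in $U-L_y$, where $U=\{x\}\cup\bigcup_zL_z$.

Now $U$ is gated in $V$ by $x$, and $U-K$ is gated in $U$ by $y$. Hence $U-K$ is irreducible. It omits $x$ and contains $y$, and the $L_z$ are mutually independent, so $U-K\subseteq L_y$. The other end of the path therefore lies in $K$, and $y\to x$ belongs to $E(p,c)$.

For necessity, let $y\to x$ be any arc of $E(p,c)$, and again put $K=K(y,x)$. Both $K\cup\{y\}$ and $V-K$ are gated by $y$. Lemma 5 gives them representations $F_1$ and $F_2$, with $y\to x$ in $F_1$.

The head side of $y\to x$ in $F_1$ is independent of the rest of $K$ given $y$. By Lemma 4(b), it must be all of $K$. Thus $y$ has no other neighbor in $F_1$. The union $F_1\cup F_2$ is a poly-tree, and (1) gives

$$D(F_1\cup F_2)=I(K;V-K\mid y)=0 .$$

Its only arc between $K$ and $V-K$ is $y\to x$. It therefore contains no arc joining $p$ and $c$, except possibly $y\to x$ itself. ∎

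**Corollary:** For any distribution with a poly-tree representation, the arcs occurring in some minimal representation, and the arcs and branches occurring in all of them, can be listed with polynomially many tests and in polynomial time. It suffices to apply Theorem 2 with each single arc as $R$, and then Theorem 3. This extends the causal basin theorem of [1] to degenerate distributions.

### 3.5 The Positive Case

**Theorem 4.** If $P$ is strictly positive, $O(N\log N)$ tests suffice to find a minimal poly-tree representation or determine that none exists. Every deterministic algorithm for this task needs at least $(N-2)\log_2N$ tests in the worst case.

**Proof:** Let $G$ join two variables when they are dependent given all the others. For positive $P$, separation in $G$ implies conditional independence [11]. Together with (2), this shows that for disjoint $X$ and $Y$,

$$I(X;Y\mid V-X-Y)=0\iff\text{no edge of }G\text{ joins }X\text{ to }Y. \tag{10}$$

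By (10), binary search finds the first neighbor of a node in any list with $O(\log N)$ tests. With $O(N)$ such searches we obtain a depth-first forest of $G$ and the earliest visited neighbor of each node. These data determine the biconnected components of $G$, including its bridges [12]. Call their node sets *cells*. The components of $G$ are the blocks of $V$, so we may assume that $G$ is connected.

Choose a *head* in each cell, and draw an arc to it from every other member of the cell. This produces a poly-tree with $N-1$ arcs. We claim that the representations of $V$ are exactly those graphs of this form in which the parents of each node are mutually independent.

Let $T$ be a representation. Every edge of $G$ lies within a family $\{v\}\cup\mathrm{pa}(v)$. The families of a poly-tree are joined at single nodes without forming cycles, so each cell $B$ lies within the family of some node $v$. For $b\in B$, let $V_b$ be the component of $b$ after the edges within $B$ are deleted from $G$. Separation in $G$ and irreducibility give

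$$I(b;B-b)=I(V_b;V-V_b)>0 .$$

The parents of $v$ are mutually independent, so $B$ must contain $v$. Taking $v$ as the head of $B$, and doing likewise for every cell, accounts for all $N-1$ arcs of $T$.

Conversely, write $j(X)=\sum_{x\in X}H(x)-H(X)$. If $X\cap Y=\{v\}$ and $I(X;Y\mid v)=0$, then $j(X\cup Y)=j(X)+j(Y)$. Hence $j(V)$ is the sum of $j(B)$ over all cells. If the parents of $v$ are independent, then $I(v;\mathrm{pa}(v))=j(\{v\}\cup\mathrm{pa}(v))$, which is the sum of $j(B)$ over the cells headed by $v$. Thus $D=j(V)-\sum_vI(v;\mathrm{pa}(v))=0$, proving the claim.

To choose the heads, fix a root of $G$ and call the member of a cell nearest the root its *top*. Process the cells from the bottom upward, writing $\pi(v)$ for the parents assigned to $v$ so far. In a cell $B$ with top $t$, choose as head any $v\in B-t$ for which the members of $(B-v)\cup\pi(v)$ are mutually independent. If there is none, choose $t$. At the end, accept if every parent set is independent.

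Suppose a representation $T$ exists. By induction, whenever the algorithm chooses the top of a cell, so does $T$. Indeed, if the head in $T$ were some $v\ne t$, its parents in $T$ would include $(B-v)\cup\pi(v)$, and $v$ would have qualified. Every final parent set was therefore either verified when chosen or is contained in a parent set of $T$. The algorithm accepts.

This phase takes $O(N)$ tests. Order the members of $B$. The set $B-v$ is mutually independent exactly when the prefix before $v$ and the suffix after $v$ are each mutually independent and are independent of one another. At most $3|B|$ tests settle this for all $v\in B$. Another $|\pi(v)|+1$ tests handle $\pi(v)$ and its independence from $B-v$. Each node is a non-top member of at most one cell, and the final check also takes $O(N)$ tests.

For the lower bound, take any labelled tree and propagate a fair bit from its root, flipping it with probability $1/4$ along each edge. The distribution is positive and $G$ is the chosen tree. By the claim, every representation has that skeleton. The algorithm must therefore distinguish $N^{N-2}$ cases by binary answers. ∎

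### 3.6 The Case of a Prescribed In-Degree

The preceding algorithms choose the number of parents freely. Unless P = NP, this freedom is essential.

**Theorem 5.** Given an integer $k$ and a distribution whose entropies are computable in polynomial time, it is NP-hard to decide whether some poly-tree of in-degree at most $k$ represents it.

**Proof:** We reduce from exact cover by 3-sets [13]. Let $C_1,\dots,C_r$ be triples from $\{1,\dots,3k\}$, with $k\ge6$. Take independent fair bits $a_i,b_i$ and their integer sums $s_i=a_i+b_i$. The variables are the $a_i$, the $b_i$, and

$$v=(s_1,\dots,s_{3k}),\qquad u_j=(s_i)_{i\in C_j}\quad(1\le j\le r).$$

Every entropy is a sum of easily computed contributions from the separate indices $i$.

Given an exact cover, draw $a_i\to u_j$, $b_i\to u_j$ and $u_j\to v$ for each chosen $C_j$ and each $i\in C_j$. Draw $v\to u_j$ for the other triples. This is a representation of in-degree at most $k$.

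Conversely, let $T$ be such a representation. Suppose $a_i$ or $b_i$ lies in the head side $Y$ of an arc leaving $v$. Then both do, since they are dependent given $v$. The restriction of $T$ represents $Y\cup\{v\}$ and gives $v$ no parents. The set $\{v,a_i,b_i\}$ is irreducible and gated by $v$, so by Lemma 5 it too has a representation giving $v$ no parents. Up to exchanging $a_i$ and $b_i$, this is one of

$$a_i\leftarrow v\to b_i,\qquad v\to a_i\to b_i,\qquad v\to a_i\leftarrow b_i .$$

These require the vanishing of $I(a_i;b_i\mid v)$, $I(v;b_i\mid a_i)$ and $I(v;b_i)$ respectively, but all three are positive.

Thus no $a_i$ or $b_i$ is a descendant of $v$. Since they determine $v$, we have $H(v\mid\mathrm{pa}(v))=0$. Each of the $3k$ indices must then be involved in some parent of $v$. There are at most $k$ parents, each involving at most three indices, so the parents form an exact cover. ∎

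## 4. CONCLUSIONS

Poly-trees can be recovered efficiently without non-degeneracy, positivity or a bound on the number of causes. When no poly-tree fits exactly, the same method comes within a factor $2N^2$ of the least divergence. When several fit, the branches and arrows on which the minimal ones agree can be computed. We do not know whether the factor $2N^2$, or the number of tests in Theorem 2, can be substantially reduced.

Unlike the *MWST*, the method consults statistics of high order. Our bounds count entropy evaluations and tests, and are not bounds on sample size. At this generality high-order statistics cannot be avoided. Take $N\ge3$ bits, uniform subject to even parity on $V-j$, where $j$ is unknown. All marginals of order at most $N-2$ are uniform. Yet a representation must be connected on $V-j$, and no single forest has this property for every $j$.

## REFERENCES

1. Rebane, G., and Pearl, J., "The Recovery of Causal Poly-Trees from Statistical Data," *Uncertainty in Artificial Intelligence* (1987). arXiv:1304.2736.

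2. Chow, C.K., and Liu, C.N., "Approximating Discrete Probability Distributions with Dependence Trees," *IEEE Transactions on Information Theory,* Vol. 14 (1968), pp.462-467.

3. Geiger, D., Paz, A., and Pearl, J., "Learning Causal Trees from Dependence Information," *Proceedings of AAAI* (1990), pp.770-776.

4. Choo, D., Yang, J.Q., Bhattacharyya, A., and Canonne, C.L., "Learning Bounded-Degree Polytrees with Known Skeleton," *Algorithmic Learning Theory,* PMLR 237 (2024), pp.402-443.

5. Narasimhan, M., and Bilmes, J., "PAC-Learning Bounded Tree-Width Graphical Models," *Uncertainty in Artificial Intelligence* (2004). arXiv:1207.4151.

6. Chechetka, A., and Guestrin, C., "Efficient Principled Learning of Thin Junction Trees," *Advances in Neural Information Processing Systems,* Vol. 20 (2007).

7. Dasgupta, S., "Learning Polytrees," *Uncertainty in Artificial Intelligence* (1999). arXiv:1301.6688.

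8. Harviainen, J., Sommer, F., and Sorge, M., "Exact and Approximate Algorithms for Polytree Learning," arXiv:2605.03622 (2026).

9. Queyranne, M., "Minimizing Symmetric Submodular Functions," *Mathematical Programming,* Vol. 82 (1998), pp.3-12.

10. Kenig, B., "Approximate Implication with d-Separation," *Uncertainty in Artificial Intelligence* (2021).

11. Pearl, J., *Probabilistic Reasoning in Intelligent Systems,* Morgan Kaufmann, 1988, Chapter 3.

12. Tarjan, R., "Depth-First Search and Linear Graph Algorithms," *SIAM Journal on Computing,* Vol. 1 (1972), pp.146-160.

13. Garey, M.R., and Johnson, D.S., *Computers and Intractability,* W.H. Freeman, 1979.
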